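\documentclass[11pt]{article}
\usepackage[margin=28mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\sem}[1]{[\![#1]\!]}
\newcommand{\LN}{\mathcal{L}^{N}}
\newcommand{\LNn}{\mathcal{L}^{N,\neg}}
\newcommand{\Act}{\mathit{Act}}
\newcommand{\tr}{\xrightarrow{a}}

\title{A Short Proof of the Logical Characterisation of\\
$\epsilon$-(Bi)simulation on Finitely Branching Probabilistic Automata}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tracol, Desharnais and Zhioua showed that, on finitely branching Probabilistic
Automata (PA) with countably many states, $\epsilon$-simulation and
$\epsilon$-bisimulation are characterised by a modal logic interpreted up to an
error $\epsilon$. We give a short and elementary proof of both statements, for
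every real $\epsilon\geq 0$ and for distributions of possibly infinite support.
Each transition that fails to match is rejected by one explicit formula, built on
a finite set of states. No enumeration of the logic and no limit of formulas or
transitions is needed. The proof also applies when the sets of transitions are
compact for the $\ell^1$ norm. For finite PAs, we add a short proof that the
associated distance can be computed exactly in polynomial time.
\end{abstract}

\section{Introduction}

Bisimulation and simulation are the usual means of comparing the behaviours of two
processes. On probabilistic processes they are fragile, since an arbitrarily small
change in one probability can destroy them. Desharnais, Laviolette and
Tracol~\cite{DLT08} therefore allowed an error $\epsilon$ at each step. Tracol,
Desharnais and Zhioua~\cite{TDZ11} carried this idea over to Probabilistic Automata
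(PA)~\cite{SL94}, where a state may have several transitions with the same label.
Their central theorem~\cite[Theorem~5]{TDZ11} concerns finitely branching PAs. It
says that $t$ $\epsilon$-simulates $s$ exactly when each formula of a logic $\LN$
that holds at $s$ holds up to $\epsilon$ at $t$, and that adding negation captures
$\epsilon$-bisimulation.

We give a simpler proof of this theorem. The difficult direction is that the
relation $R$ defined by the logic is an $\epsilon$-simulation. The obstacle is that,
on an infinite state space, the sets $R(E)$ need not be definable by formulas.
In~\cite{TDZ11} they are approached along an enumeration of the logic, and a
matching transition is obtained by two successive passages to the limit. We start
instead from a transition that does \emph{not} match. Its failure is a strict
inequality, which leaves room to ignore all but finitely many states, and on these
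states a separating formula can be written down at once. For bisimulation, we use
the same statement twice: once for the errors $(0,\epsilon)$, and once for the errors
$(-\epsilon,0)$, which give the converse relation.

The ingredients are classical, and the contribution lies in how they are put
together. Rejecting the possible answers one at a time is the method of Hennessy and
Milner~\cite{HM85}. For exact bisimulation, D'Argenio, S\'anchez Terraf and
Wolovick~\cite{DSW12} apply it with one rational threshold per distribution.
Disjunctions of conjunctions of pairwise separating formulas are standard on finite
systems, and occur in~\cite[Theorem~3]{TDZ11} for a weaker logic. Approximation on
finite sets is used for real-valued logics by Wild and Schr\"oder~\cite{WS22}. The
closest recent work, by Forster et al.~\cite{FSWKN26}, has a general coalgebraic
characterisation theorem for satisfaction up to $\epsilon$, but requires finite
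supports. We compare the proofs in Section~\ref{s:comparison}.

We close with the distance induced by $\epsilon$-bisimulation. On finite PAs, its
polynomial-time computability, also due to~\cite{TDZ11}, has a short proof by greedy
deletion of pairs. That part is independent of the logic.

\section{Automata and their $\epsilon$-relations}

This section recalls the model and the relations of~\cite{TDZ11}. A
\emph{sub-distribution} on a countable set $S$ is a map $\mu:S\to[0;1]$ of total mass
at most $1$, and $\mu(E)=\sum_{x\in E}\mu(x)$. For $R\subseteq S\times S$ and
$E\subseteq S$, we put $R(E)=\{y\mid xRy\text{ for some }x\in E\}$, and $R^{-1}$ is
the converse of $R$.

\begin{definition}[PA]
A \emph{probabilistic automaton} consists of a countable set $S$ of states, a finite
set $\Act$ of actions, and a set of transitions $s\tr\mu$, where $s\in S$, $a\in\Act$
and $\mu$ is a sub-distribution on $S$. It is \emph{finitely branching} if each set
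$\{\mu\mid s\tr\mu\}$ is finite.
\end{definition}

Finite branching does not restrict the supports of the sub-distributions. States of
different automata are compared in the disjoint union, so we work in a single PA.

\begin{definition}[$\epsilon$-simulation and $\epsilon$-bisimulation]
Let $\epsilon\geq0$ and $R\subseteq S\times S$. We say that $\nu$ \emph{matches} $\mu$
(for $R$ and $\epsilon$) if
\[
  \mu(E)\leq\nu(R(E))+\epsilon\qquad\text{for every }E\subseteq S.
\]
The relation $R$ is an \emph{$\epsilon$-simulation} if $sRt$ and $s\tr\mu$ imply that
$t\tr\nu$ for some $\nu$ that matches $\mu$. An \emph{$\epsilon$-bisimulation} is a
symmetric $\epsilon$-simulation. We write $\prec_\epsilon$ for the union of all
$\epsilon$-simulations and $\sim_\epsilon$ for the union of all
$\epsilon$-bisimulations.
\end{definition}

Since $R(E)$ grows with $R$, a union of $\epsilon$-simulations is an
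$\epsilon$-simulation.

\section{Logical characterisation of the $\epsilon$-relations}

\subsection{The logic $\LN$ and its relaxed semantics}

\begin{definition}[The logics $\LN$ and $\LNn$~\cite{TDZ11}]
The formulas of $\LNn$ are
\[
 \phi::=\top\mid\neg\phi\mid\phi_1\wedge\phi_2\mid\phi_1\vee\phi_2\mid
 \langle a\rangle\{(\phi_i,p_i)\}_{i\in I},
\]
where $I$ is a finite, possibly empty, set and $p_i\in\mathbb{Q}\cap[0;1]$. Those
without negation form $\LN$. For a real number $\alpha$, satisfaction with error
$\alpha$, written $\models_\alpha$, is defined by induction, with
$\sem{\phi}_\alpha=\{s\mid s\models_\alpha\phi\}$. The connectives $\top,\wedge,\vee$
have their usual meaning, and
\begin{itemize}
\item $s\models_\alpha\neg\phi$ iff $s\not\models_{-\alpha}\phi$;
\item $s\models_\alpha\langle a\rangle\{(\phi_i,p_i)\}_{i\in I}$ iff some transition
$s\tr\mu$ satisfies $\mu(\sem{\phi_i}_\alpha)+\alpha\geq p_i$ for all $i\in I$.
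\end{itemize}
\end{definition}

We call a pair $(\phi_i,p_i)$ a \emph{test}. The modality asks for a single transition
that passes all its tests. In particular, $\langle a\rangle\emptyset$ says that $a$ is
enabled.

\begin{definition}[Logical relations]
Let $\Phi$ be $\LN$ or $\LNn$. We write $s\prec^\Phi_\epsilon t$ if $s\models_0\phi$
implies $t\models_\epsilon\phi$ for all $\phi\in\Phi$. We write $s\sim^\Phi_\epsilon t$
if both $s\prec^\Phi_\epsilon t$ and $t\prec^\Phi_\epsilon s$.
\end{definition}

The next example shows the kind of formula that the proof produces. Here $\delta_x$ is
the Dirac distribution at $x$.

\begin{example}
Let $x$ enable only $b$, and let $y$ enable only $c$. Suppose that the $a$-transitions
of $s$ and $t$ are $s\tr\frac12\delta_x+\frac12\delta_y$, $t\tr\delta_x$ and
$t\tr\delta_y$. The formula
$\langle a\rangle\{(\langle c\rangle\emptyset,\frac12),
(\langle b\rangle\emptyset,\frac12)\}$ holds at $s$ with error $0$. It fails at $t$
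with any error $\epsilon<\frac12$, because the first test rejects $\delta_x$ and the
second rejects $\delta_y$.
\end{example}

\subsection{The characterisation theorem}

The following is Theorem~5 of~\cite{TDZ11}. Finite branching is assumed in the proof
given there, and Example~\ref{e:infinite} below shows that it cannot simply be dropped.

\begin{theorem}\label{t:main}
On a finitely branching PA, for every real $\epsilon\geq0$,
\[
 {\prec_\epsilon}={\prec^{\LN}_\epsilon}\qquad\text{and}\qquad
 {\sim_\epsilon}={\sim^{\LNn}_\epsilon}.
\]
\end{theorem}

\begin{proof}
\textbf{[A. Simulations preserve formulas.]}
Let $R$ be an $\epsilon$-simulation and $\phi$ a formula. If $\phi$ contains a negation,
assume that $R$ is symmetric. We show by induction on $\phi$ that
\[
 R(\sem{\phi}_\alpha)\subseteq\sem{\phi}_{\alpha+\epsilon}
 \qquad\text{for all }\alpha\in\mathbb{R}.
\]
The cases $\top,\wedge,\vee$ are immediate. Let $sRt$. If
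$t\not\models_{\alpha+\epsilon}\neg\psi$, then $t\models_{-\alpha-\epsilon}\psi$. As
$tRs$, the induction hypothesis gives $s\models_{-\alpha}\psi$, that is,
$s\not\models_\alpha\neg\psi$. If $s\tr\mu$ witnesses
$s\models_\alpha\langle a\rangle\{(\phi_i,p_i)\}_{i\in I}$, take a matching transition
$t\tr\nu$. It witnesses the same formula with error $\alpha+\epsilon$, since for all $i$
\[
 p_i\leq\mu(\sem{\phi_i}_\alpha)+\alpha
 \leq\nu(R(\sem{\phi_i}_\alpha))+\alpha+\epsilon
 \leq\nu(\sem{\phi_i}_{\alpha+\epsilon})+\alpha+\epsilon .
\]

\noindent\textbf{[B. Formulas define simulations.]}
Let $\Phi$ be either logic, and let $(\alpha,\beta)$ be $(0,\epsilon)$ or
$(-\epsilon,0)$. We show that
\[
 R=R_{\alpha,\beta}=\{(x,y)\mid x\models_\alpha\phi\text{ implies }y\models_\beta\phi,
 \text{ for all }\phi\in\Phi\}
\]
is an $\epsilon$-simulation. For each $(x,y)\notin R$, choose $\theta_{xy}\in\Phi$ with
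$x\models_\alpha\theta_{xy}$ and $y\not\models_\beta\theta_{xy}$. Suppose that $sRt$, that
$s\tr\mu$, and that no $a$-transition of $t$ matches $\mu$.

Consider one transition $t\tr\nu$. For some $E\subseteq S$, the gap
$g=\mu(E)-\nu(R(E))-\epsilon$ is positive. Take a finite $K\subseteq S$ with
$\mu(S\setminus K)+\nu(S\setminus K)<g$, and put
\[
 \phi_\nu=\bigvee_{x\in K\cap E}\ \bigwedge_{y\in K\setminus R(E)}\theta_{xy}.
\]
This is a formula of $\Phi$: all these pairs $(x,y)$ lie outside $R$, an empty
conjunction is $\top$, and $K\cap E\neq\emptyset$ because $\mu(E)\geq g$. It holds with
error $\alpha$ on $K\cap E$, and it fails with error $\beta$ on $K\setminus R(E)$.
Therefore
\[
 \mu(\sem{\phi_\nu}_\alpha)-\nu(\sem{\phi_\nu}_\beta)
 \ \geq\ \mu(E)-\mu(S\setminus K)-\nu(R(E))-\nu(S\setminus K)
 \ >\ \epsilon=\beta-\alpha .
\]
So there is a rational number $p_\nu$ with
\begin{equation}\label{eq:test}
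 \nu(\sem{\phi_\nu}_\beta)+\beta\ <\ p_\nu\ <\ \mu(\sem{\phi_\nu}_\alpha)+\alpha ,
\end{equation}
and $p_\nu\in[0;1]$ because $\alpha\leq0\leq\beta$.

By finite branching, $\psi=\langle a\rangle\{(\phi_\nu,p_\nu)\mid t\tr\nu\}$ is a formula
of $\Phi$. By~\eqref{eq:test}, $\mu$ passes all its tests with error $\alpha$, while each
$\nu$ fails its own test with error $\beta$. Thus $s\models_\alpha\psi$ and
$t\not\models_\beta\psi$, contradicting $sRt$.

\medskip\noindent\textbf{[C. The two equalities.]}
By definition, $R_{0,\epsilon}={\prec^\Phi_\epsilon}$. For $\Phi=\LN$, parts A and B give
${\prec_\epsilon}\subseteq R_{0,\epsilon}\subseteq{\prec_\epsilon}$.

Let $\Phi=\LNn$. A formula $\phi$ witnesses $(x,y)\notin R_{\alpha,\beta}$ exactly when
$\neg\phi$ witnesses $(y,x)\notin R_{-\beta,-\alpha}$. Applying this to both values of
$(\alpha,\beta)$ gives $R_{0,\epsilon}^{-1}=R_{-\epsilon,0}$. By B, the symmetric relation
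$R_{0,\epsilon}\cup R_{0,\epsilon}^{-1}$ is then a union of two $\epsilon$-simulations,
hence an $\epsilon$-bisimulation. With A for the first inclusion, we obtain
\[
 {\sim_\epsilon}\ \subseteq\ R_{0,\epsilon}\cap R_{0,\epsilon}^{-1}
 \ \subseteq\ R_{0,\epsilon}\cup R_{0,\epsilon}^{-1}\ \subseteq\ {\sim_\epsilon},
\]
and the intersection is $\sim^{\LNn}_\epsilon$.
\end{proof}

The last display also gives ${\sim_\epsilon}={\prec^{\LNn}_\epsilon}$: with negation,
one direction of the logical comparison is enough.

\subsection{The role of finite branching}

The hypothesis served only to make the family of tests finite, and compactness is enough
for that. Compactness plays a similar role for exact bisimulations in~\cite{SZGN13}.

\begin{proposition}\label{p:compact}
Theorem~\ref{t:main} holds for every PA in which each set $\{\nu\mid t\tr\nu\}$ is
compact for the $\ell^1$ norm.
\end{proposition}

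\begin{proof}
In part B, the set $\{\nu'\mid\nu'(\sem{\phi_\nu}_\beta)+\beta<p_\nu\}$ is open and
contains $\nu$. Finitely many of these sets cover $\{\nu\mid t\tr\nu\}$. Keep only the
corresponding tests in $\psi$.
\end{proof}

The convex hull of finitely many sub-distributions is compact. Hence the theorem remains
true for a finitely branching PA if convex combinations of transitions with the same
source and label are allowed, both in the relations and in the modality. Without any
hypothesis it fails, by the classical non-probabilistic example.

\begin{example}\label{e:infinite}
Let $c_0$ have no transition, and let $c_{n+1}\tr\delta_{c_n}$ and
$c_\infty\tr\delta_{c_\infty}$. Let $s\tr\delta_{c_n}$ for all $n\leq\infty$, and
$t\tr\delta_{c_n}$ for all $n<\infty$. By induction, for any error, a formula with at most
$k$ nested modalities has the same truth value at all $c_n$ with $k\leq n\leq\infty$. So
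$s$ and $t$ satisfy the same formulas with any given error. Part A, applied to the
identity relation, gives $\sem{\phi}_0\subseteq\sem{\phi}_\epsilon$, and thus
$s\sim^{\LNn}_\epsilon t$. However, for $\epsilon<1$, $\delta_y$ matches $\delta_x$ only
if $xRy$. An $\epsilon$-simulation containing $(s,t)$ would then contain some
$(c_\infty,c_n)$ with $n$ finite, and so $(c_\infty,c_0)$, which is impossible. Hence
$s\not\prec_\epsilon t$.
\end{example}

\subsection{Comparison to other proofs}\label{s:comparison}

Part A is the usual induction, given in~\cite{TDZ11} for formulas without negation.
Letting the error vary makes it cover negation too. The simplification is in parts B
and~C.

The proof in~\cite{TDZ11} enumerates the formulas and attaches to each state a sequence
of longer and longer conjunctions. For a finite set of states, it forms modal formulas
with one test for every subset. It then applies continuity of measures and extracts a
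convergent subsequence of transitions as the conjunctions grow. It extracts a second
subsequence as the finite set grows, after which the inequality must still be extended
from finite to arbitrary sets. In part B, the choice of $K$ and one inequality take the
place of all these steps.

For bisimulation,~\cite{TDZ11} indicates that the argument can be repeated using symmetry.
What is needed is a simulation property for the converse of the one-sided relation
$\prec^{\LNn}_\epsilon$. One could get it by shifting all thresholds by $\epsilon$, but
shifted thresholds may leave $\mathbb{Q}\cap[0;1]$. Part C shifts the errors instead, and
so stays within the stated syntax even when $\epsilon$ is irrational.

The other proofs that we know address different statements. The one of~\cite{DLT08} is for
deterministic systems, and it too rests on an enumeration and a continuity argument. For
$\epsilon=0$, logics for PAs are studied in~\cite{HPSWZ11,DSW12}, and Deng and
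Wu~\cite{DW14} give a simple proof for exact bisimulation of deterministic systems. Exact
bisimilarity is an equivalence and amounts to an equality of measures on its classes,
whereas $\sim_\epsilon$ need not be transitive. Forster et al.~\cite{FSWKN26} cover many
types of systems and extract distinguishing formulas of polynomial dag size from
strategies in a game, a question we do not address. Their notion of finite branching
requires each state to have finitely many successor \emph{states}, which excludes the
infinite supports allowed in Theorem~\ref{t:main}. The general theorem of~\cite{WS22} does
allow infinite supports. It is set in the theory of fuzzy lax extensions, and identifies
a behavioural distance with the distance of a real-valued logic.

\section{The Bisimulation Distance on Finite PAs}

In this section the PA has finitely many states and transitions, and $l\geq1$ bounds the
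number of transitions with a given source and label.

\begin{definition}[Bisimulation distance~\cite{DLT08,TDZ11}]
We put $d(s,t)=\inf\{\epsilon\geq0\mid s\sim_\epsilon t\}$, with $\inf\emptyset=\infty$.
(For values in $[0;1]$, truncate at $1$.)
\end{definition}

The \emph{defect} of a pair $(s,t)$ with respect to a relation $R$ is
\[
 g_R(s,t)=\max_{a,\ s\tr\mu}\ \ \min_{t\tr\nu}\ \ \max_{E\subseteq S}\
 \bigl(\mu(E)-\nu(R(E))\bigr),
\]
where $\max\emptyset=0$ and $\min\emptyset=\infty$. By definition, $R$ is an
$\epsilon$-simulation iff $g_R\leq\epsilon$ on $R$. Moreover, $B\subseteq R$ implies
$g_R\leq g_B$. The algorithm below repeatedly deletes a pair of largest defect, in the
manner of the smallest-last ordering of Matula and Beck~\cite{MB83}. Defects are computed
with flow networks, following~\cite{Baier96,DLT08,TDZ11}.

\begin{center}
\begin{minipage}{0.72\textwidth}
\textbf{Input:} a finite PA.\quad\textbf{Output:} $D:S\times S\to[0;\infty]$.\\
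Set $R:=S\times S$ and $e:=\infty$.\\
While $R\neq\emptyset$:\\
\hspace*{2em}choose $(u,v)\in R$ with $g_R(u,v)$ maximal;\\
\hspace*{2em}set $e:=\min(e,g_R(u,v))$, then $D(u,v):=D(v,u):=e$;\\
\hspace*{2em}remove $(u,v)$ and $(v,u)$ from $R$.
\end{minipage}
\end{center}

\begin{proposition}\label{p:algo}
On a finite PA, the algorithm returns $D=d$ using $O(|S|^7\cdot|\Act|\cdot l^2)$
arithmetic operations.
\end{proposition}

\begin{proof}
$[d\leq D]$. If $D(s,t)$ is finite, it is the maximum of $g_R$ on $R$ in some round at
whose start $R$ still contains $(s,t)$. This $R$ is symmetric, so it is a
$D(s,t)$-bisimulation.

$[D\leq d]$. Let $B$ be an $\epsilon$-bisimulation containing $(s,t)$, and consider the
first round that removes a pair of $B$. At its start $B\subseteq R$, and $(u,v)\in B$ by
symmetry. Hence this round sets $e\leq g_R(u,v)\leq g_B(u,v)\leq\epsilon$. The pair $(s,t)$
is removed no earlier and $e$ never increases, so $D(s,t)\leq\epsilon$.

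[Cost]. We use the max-flow min-cut theorem, and the fact that a maximum flow on $n$
vertices can be found in $O(n^3)$ operations~\cite{GT88}. Given $\mu$, $\nu$ and $R$, take
two copies of $S$. Join a source to each $x$ of the first copy with capacity $\mu(x)$, join
each $y$ of the second copy to a sink with capacity $\nu(y)$, and join $x$ to $y$ with
infinite capacity when $xRy$. The cheapest cut whose source side meets the first copy in
$E$ has capacity $\mu(S\setminus E)+\nu(R(E))$. So $\max_E(\mu(E)-\nu(R(E)))$ equals
$\mu(S)$ minus the maximum flow. There are at most $|S|^2$ rounds, each with at most
$|S|^2\cdot|\Act|\cdot l^2$ flow computations.
\end{proof}

The bound stated for the exact algorithm in~\cite[Proposition~3]{TDZ11} is
$O(|S|^9\cdot|\Act|\cdot l^2)$.

\section{Conclusion}

The logical characterisation of $\epsilon$-simulation and $\epsilon$-bisimulation on
finitely branching PAs needs only two facts of analysis: a sub-distribution is almost
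carried by a finite set, and the rationals are dense. Together they turn each failed match
into one test, and the modality collects these tests. The same argument covers compact sets
of transitions, and hence convex combinations of finitely many transitions. On finite PAs,
deleting the worst pair first gives the distance exactly.

\end{document}
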